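# How the coherent Ising machine leaves its spectral solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Just above threshold, the energy of the coherent Ising machine (CIM) is minimized along the lowest eigenvector of its coupling matrix. We ask how long this lasts and what replaces it. We study the quartic energy with Gaussian Sherrington–Kirkpatrick couplings on $N$ spins, at gain $-2+\epsilon$ with $N^{-1/4}\le\epsilon\to0$. We prove that the weight of the global minimizer on the $k$ lowest eigenmodes tends to one if $k\gg N\epsilon^6$, and to zero if $k\ll N\epsilon^6$. The minimizer therefore turns from parallel to orthogonal to the lowest eigenvector at $\epsilon\asymp N^{-1/6}$, a scale $\sqrt N$ times the spectral gap. Up to arbitrarily small powers of $N$, the same scale governs critical points. Below it, the whole branch born at the origin stays aligned with the eigenvector. Above it, no critical point is aligned.

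## I. Introduction

### A. From a linear to a nonlinear solver

The CIM searches for Ising ground states by relaxing binary spins to real amplitudes and slowly raising a gain. Yamamura, Mabuchi and Ganguli [1] used replica and cavity methods to describe the resulting landscape for Sherrington–Kirkpatrick (SK) couplings. In their account, the first minimum to appear lies along one eigenvector of the coupling matrix, so the machine initially performs spectral rounding. They also predict that the global minimum breaks replica symmetry at every fixed gain above threshold.

These two descriptions take the limits of large size and small excess gain in opposite orders. This suggests a question: **how many eigenmodes does the minimum occupy in between, and at what gain does it stop being an eigenvector?**

The answer depends on the form of the nonlinearity. Calvanese Strinati et al. [2] observed that oscillators sharing one pump remain on the eigenvector at all gains. They found numerically that small networks of separately pumped oscillators do not. The later analyses [3, 4] use mean-field methods in which the large-size limit comes first.

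We show that the number of occupied modes is of order $1+N\epsilon^6$, where $\epsilon$ is the small excess gain. Section II defines the model and explains the exponent heuristically. Section III treats the global minimum, and Section IV the branch followed by adiabatic annealing. Section V discusses what remains open. Complete proofs are in the Supplemental Materials.

### B. Statistical physics context

The mechanism resembles the destruction of long-range order by weak disorder, found by Larkin and by Imry and Ma [5]. Its closest solvable relative is the spherical SK model in an external field, where the overlap with the extremal eigenvector changes at field strength $N^{-1/6}$ [6]. That field is independent of the couplings and enters linearly. In the CIM the state generates the effective field itself, and there is no comparable exact solution.

Sixth powers also occur in the nonrigorous theory of the Ising SK model near its critical temperature. They appear in the Bray–Moore complexity [7] and in the finite-size scaling of the number of replica symmetry breaking steps [8]. Eigenmode weights at fixed temperature were studied heuristically in [9]. We know of no earlier proof of the crossover, or of the mode count, for the CIM.

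Our Kac–Rice calculation uses the cavity-field variable of [1, 7]. Rigorous treatments of non-invariant landscapes, such as [10], work to accuracy $e^{o(N)}$. This cannot resolve the crossover, so we derive a determinant bound with only polynomial loss from a known duality [13]. We also borrow an increment estimate of Schechtman [11] and the second-moment method for undetectable planted signals [12].

## II. The CIM near its first bifurcation

### A. The model

As in [1], the energy at gain $a$ is

$$E_a(x)=\sum_{i=1}^N\Big(\frac{x_i^4}{4}-\frac{a x_i^2}{2}\Big)+\frac12x^TJx .$$

The matrix $J$ is symmetric, with independent centered Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it.

We use normalized products and norms: $\langle x,y\rangle=N^{-1}\sum x_iy_i$, $\|x\|_p^p=N^{-1}\sum|x_i|^p$, and $\|x\|=\|x\|_2$. Functions of vectors act entrywise. Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of $J$, with eigenvectors $v_j$ normalized by $\|v_j\|=1$, and put $\mu_j=\lambda_j-\lambda_1$. The weight of $x\ne0$ on the $k$ lowest modes is

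$$W_k(x)=\|x\|^{-2}\sum_{j\le k}\langle x,v_j\rangle^2 .$$

The origin loses stability at $a=\lambda_1\approx-2$. **Throughout, $\epsilon=\epsilon_N$ is deterministic, and**

$$N^{-1/4}\le\epsilon\to0,\qquad n=N\epsilon^6 .\tag{1}$$

We write "w.h.p." for "with probability tending to one".

### B. A heuristic count of the occupied modes

Suppose that $x\approx\sqrt{\epsilon/3}\,v_1$. The cubic force $x^3$ contains a part $3\|x\|^2x$, which only shifts the gain. The remainder acts like a random force, of relative size $\epsilon N^{-1/2}$ on each mode. Mode $j$ has stiffness $\mu_j\asymp(j/N)^{2/3}$, so linear response suggests

$$1-W_k\approx\sum_{j>k}\frac{\epsilon^2}{N\mu_j^2}\asymp\Big(\frac nk\Big)^{1/3}.\tag{2}$$

This is consistent only for $k\gg n$. It is not a proof even there: at $\epsilon=N^{-1/6}$, the nonlinear part of the Hessian exceeds the gap $\mu_2$ by a factor of order $\sqrt N$.

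## III. A sixth-power law for the global minimum

**Theorem 1.** *Assume (1). The following hold uniformly over the global minimizers $x_*$ of $E_{-2+\epsilon}$.*

*(i) For every $\delta>0$ there is $C_\delta$ such that, for large $N$ and with probability at least $1-\delta$,*

$$1-W_k(x_*)\le C_\delta\,\frac{n^{1/3}+n^{1/12}}{k^{1/3}}\qquad\text{for all }k\ge1 .$$

*In particular, $W_k(x_*)\to1$ in probability if $k=k_N\ge1$ and $k/n\to\infty$.*

*(ii) If $k=k_N\ge1$ and $k/n\to0$, then $W_k(x_*)\to0$ in probability.*

Taking $k=1$ locates the crossover at $\epsilon\asymp N^{-1/6}$, with no logarithmic correction. Beyond it, the minimizer lives at spectral distance of order $\epsilon^4$ from the edge. This band moves upward with the gain, so the spin configuration keeps changing.

**Corollary 2.** *Assume (1). The following hold in probability.*

*(i) If $n\to0$, then $\operatorname{sign}x_*$ agrees with one of $\pm\operatorname{sign}v_1$ on $N-o(N)$ sites. If $n\to\infty$, it agrees with $\operatorname{sign}v_1$ on $N/2+o(N)$ sites.*

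*(ii) Suppose $n\to\infty$ and $N^{-1/4}\le\epsilon'=o(\epsilon)$. Then the global minimizers at gains $-2+\epsilon$ and $-2+\epsilon'$ are asymptotically orthogonal, and their signs agree on $N/2+o(N)$ sites.*

Both halves of Theorem 1 start by making a block of eigenvalues equal. All directions within the block then become statistically equivalent, so we never have to compute the minimum energy.

For (i), concentration shows that choosing among $m$ equivalent modes lowers the rescaled energy by at most $O(\epsilon\sqrt{m/N})$. Using those modes costs $(m/N)^{2/3}$, which is larger when $m\gg n$.

For (ii), we deform $v_1$ to reduce its fourth moment by order $\sqrt{m/N}$. Hidden among $m$ modes, this deformation cannot be reliably detected. But if the minimizer kept weight on $k\ll m\ll n$ modes, the minimum energy would detect it.

## IV. The fate of the branch born at the origin

An annealed machine need not sit at the global minimum. As long as its Hessian is nonsingular, its adiabatic evolution follows a curve of critical points. Define the *primary branch* to be the connected component of $(\lambda_1,0)$ in the closure of

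$$\{(a,x):\ a\le-2+\epsilon,\ x\ne0,\ \nabla E_a(x)=0\}.$$

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Assume (1) and fix $\omega\in(0,1/2]$.*

*(i) If $n\le N^{-\omega}$, then w.h.p. the primary branch reaches gain $-2+\epsilon$, and all its nonzero points satisfy $W_1\ge1-N^{-\omega/4}$.*

*(ii) If $n\ge N^{\omega}$, then w.h.p. every nonzero critical point of $E_{-2+\epsilon}$, of any index, satisfies $W_1\le1-c_0$.*

Thus the eigenvector does not survive the crossover even as a metastable state or a saddle.

The proof conditions on a point being critical, which makes the random force in (2) uniformly oriented relative to the remaining modes. An atypical orientation among $k$ modes has probability exponentially small in $k$. We then show that critical points near $v_1$ are too few to realize such orientations once $k$ exceeds a constant times $n$, plus a small power of $N$.

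## V. Discussion

The spectral regime is narrow asymptotically, but $N^{-1/6}$ decays slowly: it is about $0.32$ at $N=10^3$ and $0.15$ at $N=10^5$. This suggests using $N\epsilon^6$ as the scaling variable when near-threshold simulations are compared with mean-field theory.

Three questions remain. First, we have not identified a limiting landscape at $n\asymp1$. Second, Theorem 3 concerns critical points, and does not control the gradient flow after a possible jump at a fold. Third, we have not treated excess gains of order one, or the improvement in Ising energy that accompanies the spreading.

# Supplemental Materials

## S-I. Overview and standard inputs

Section S-II prepares the proofs. Sections S-III and S-IV prove Theorem 1 and Corollary 2. Section S-V proves Theorem 3.

The constants $c,C>0$ are universal unless stated otherwise, $N$ is large, and $|\cdot|$ is the Euclidean norm. With random signs, the frame $(v_j)$ is Haar distributed and independent of the spectrum. Write

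$$Ow=\sum_jw_jv_j,\qquad Q(y)=\langle y,(J-\lambda_1)y\rangle ,$$

so that $\|Ow\|=|w|$ and $Q(Ow)=\sum\mu_jw_j^2$. We use four standard facts.

**Concentration [14].** Consider a $\Lambda$-Lipschitz function on the unit sphere of $\mathbb R^M$, or on $SO(M)$ with the Hilbert–Schmidt metric. It deviates from its mean by more than $s$ with probability at most $2e^{-cMs^2/\Lambda^2}$. The same holds on $O(M)$ if the function is invariant under right multiplication by some reflection.

**Talagrand's comparison [15, Ch. 8].** Let $T$ be a subset of the unit sphere, and let $(X_w)_{w\in T}$ have increments of subgaussian norm at most $\Lambda|w-w'|$. With probability at least $1-2e^{-s^2}$, its oscillation is at most $C\Lambda(\mathbb E\sup_{w\in T}w\cdot G+s)$, where $G$ is a standard Gaussian vector.

**Rigidity [16, 17].** Let $\bar\lambda_j$ be the $j/N$ quantile of the semicircle law, so that $2+\bar\lambda_j\asymp(j/N)^{2/3}$. For fixed $\eta\in(0,1/10]$, the following event holds w.h.p.:

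$$\mathcal S=\Big\{\max_j|\lambda_j-\bar\lambda_j|\le N^{\eta-2/3},\quad\mu_2\ge N^{-\eta-2/3}\Big\}.$$

**Spacing up to constants.** With probability arbitrarily close to one for large $B$,

$$\mu_j\le B\Big(\frac jN\Big)^{2/3},\qquad\mu_2\ge\frac{N^{-2/3}}B,\qquad\mu_{2k+1}-\mu_{k+1}\ge\frac1B\Big(\frac kN\Big)^{2/3}\tag{S1}$$

for all $j$ and all $1\le k<N/2$.

To see this, note that the number of eigenvalues below $\bar\lambda_j$ has mean $j+O(1)$ and variance $O(j)$. For the unitary ensemble this follows from the Götze–Tikhomirov bound and the determinantal structure. It transfers to $J$ by the Forrester–Rains identity and Cauchy interlacing [18]. Chebyshev's inequality along a geometric sequence of indices then gives $\bar\lambda_{0.9j}\le\lambda_j\le\bar\lambda_{1.1j}$ for all $j\ge j_0$, with probability $1-O(1/j_0)$. When $1.1j>N$, use $\lambda_j\le3$ as the upper bound. Bounded indices are covered by the convergence of the rescaled lowest eigenvalues to a simple point process [17].

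## S-II. Gaussian amplitudes and a Lipschitz energy

Let $d(y)$ be the quadratic Wasserstein distance between the empirical law of the entries of $y$ and $\mathcal N(0,\|y\|^2)$. This function is homogeneous and 2-Lipschitz.

**Lemma 1.** *Given a spectrum in $\mathcal S$, w.h.p. every $y$ satisfies*

$$d(y)\le C\big(Q(y)^{1/2}+N^{-1/4}\|y\|\big).$$

*Proof.* Put $X_w=d(Ow)$ for unit $w$. Write two unit vectors as $p+r$ and $p-r$, with $p\perp r$. Given $Op$, the difference $d(Op+Or)-d(Op-Or)$ is an odd 4-Lipschitz function of $Or$, which is uniform on a sphere. Hence $X$ has subgaussian increments with $\Lambda=C/\sqrt N$. This is the argument of [11].

For $s\ge N^{-1/2}$, let $T=\{w:|w|=1,\ \sum\mu_jw_j^2\le s\}$. By Cauchy–Schwarz,

$$\mathbb E\sup_{w\in T}w\cdot G\le\Big(2s\sum_j\frac1{\mu_j+s}\Big)^{1/2}\le C\sqrt{sN}.$$

So $X$ oscillates by at most $C\sqrt s$ on $T$, except with probability $2e^{-\sqrt N}$. Take a union bound over dyadic $s$. Each $T$ contains the first basis vector. Finally, $d(v_1)\le N^{-1/4}$ w.h.p., because the mean squared Wasserstein error of a Gaussian sample is $O(N^{-1}\log\log N)$ [19]. ∎

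Set $\bar\epsilon=-2+\epsilon-\lambda_1$, which equals $\epsilon(1+o(1))$ on $\mathcal S$. With $x=\sqrt{\bar\epsilon/3}\,y$ and $\Psi(y)=\|y\|_4^4/6$,

$$E_{-2+\epsilon}(x)=\frac{N\bar\epsilon}6\Big[Q(y)+\bar\epsilon\big(\Psi(y)-\|y\|^2\big)\Big].\tag{S2}$$

Minimizers satisfy $\|y\|\le3$, since $\Psi(y)\ge\|y\|^4/6$. We replace $\Psi$ by its convex $L$-Lipschitz minorant

$$\tilde\Psi(y)=\min_z\{\Psi(z)+L\|y-z\|\},\tag{S3}$$

and define, on the ball $\|y\|\le3$,

$$\mathcal H(y)=Q(y)+\bar\epsilon\big(\tilde\Psi(y)-\|y\|^2\big).$$

**Lemma 2.** *There is a universal $L$ such that, given a spectrum in $\mathcal S$, the following holds w.h.p. Every minimizer of (S2) minimizes $\mathcal H$. Moreover, if $\|y\|\le3$ and $z$ attains (S3), then*

$$Q(y)+\bar\epsilon(\|y\|^2-1)^2+\bar\epsilon\|y-z\|\le2\big(\mathcal H(y)-\min\mathcal H\big)+C\epsilon^2.\tag{S4}$$

*Proof.* Couple a uniformly chosen entry of $y$ optimally with $G\sim\mathcal N(0,\|y\|^2)$. The inequality $z_i^4\ge G^4+4G^3(z_i-G)$ gives

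$$\Psi(z)\ge\tfrac12\|y\|^4-C_0\big(\|y-z\|+d(y)\big).$$

Lemma 1 and (1) give $C_0\bar\epsilon\,d(y)\le Q(y)/2+C\epsilon^2$. Thus, for $L\ge C_0+1$,

$$\mathcal H(y)\ge-\tfrac12\bar\epsilon-C\epsilon^2+\tfrac12Q(y)+\tfrac12\bar\epsilon(\|y\|^2-1)^2+\bar\epsilon\|y-z\|.$$

Also $\mathcal H(v_1)\le-\bar\epsilon/2+C\epsilon^2$, because $\|v_1\|_4^4\le3+N^{-1/4}$ w.h.p. This proves (S4), with $C$ independent of $L$.

A minimizer $y$ of $\mathcal H$ is therefore interior and has $Q(y)\le C\epsilon^2$. It follows that $p=2y-2\bar\epsilon^{-1}(J-\lambda_1)y$ is a subgradient of $\tilde\Psi$ at $y$. Since $\|(J-\lambda_1)y\|^2\le5Q(y)$, the norm $\|p\|$ is bounded by a universal constant. Choose $L$ larger than this constant. Then

$$\Psi(z)\ge\tilde\Psi(z)\ge\tilde\Psi(y)-\|p\|\,\|y-z\|=\Psi(z)+(L-\|p\|)\|y-z\|$$

forces $z=y$. So $\mathcal H$ has the same minimum as the bracket in (S2). As $\mathcal H$ lies below that bracket, the first claim follows. ∎

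For a sequence $\mu'$, we write

$$\mathcal H_{\mu'}(w)=\sum_j\mu'_jw_j^2+\bar\epsilon\big(\tilde\Psi(Ow)-|w|^2\big),\qquad|w|\le3 .$$

In particular $\mathcal H_\mu(w)=\mathcal H(Ow)$. In the next two sections we condition on a spectrum satisfying $\mathcal S$ and (S1).

## S-III. An upper bound on the number of occupied modes

Put $T_k(w)=\sum_{j>k}w_j^2$.

**Lemma 3.** *Fix $0\le k<N/2$, $k+2\le m\le N$, $T>0$, $\theta\in(0,1]$ and $\ell\ge1$. With probability at least $1-e^{-\ell}$, every minimizer $w$ of $\mathcal H_\mu$ with $T_k(w)\le T$ satisfies*

$$\sum_{k<j\le m}(\mu_j-\mu_{k+1})w_j^2\le\theta^2\mu_mT+C\epsilon\sqrt{\frac{T\,(m\log(3/\theta)+\ell)}N}.$$

*Proof.* Let $I=\{k+1,\dots,m\}$. Obtain $\mu'$ from $\mu$ by replacing each $\mu_j$, $j\in I$, with $\mu_{k+1}$. For a unit vector $e\in\mathbb R^I$, let $F_e$ be the minimum of $\mathcal H_{\mu'}$ subject to

$$T_k(w)\le T,\qquad\big|w_I-|w_I|e\big|\le\theta|w_I| .$$

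Condition on $v_1,\dots,v_k$. Since $\mu'$ is constant on $I$, all the $F_e$ have the same law. Each is $\bar\epsilon L\sqrt T$-Lipschitz in the remaining Haar frame. Each is also invariant under a reflection of $\mathbb R^I$ that fixes $e$.

Take a $\theta$-net of at most $(3/\theta)^m$ directions that contains the basis vector $e_{k+1}$. With probability at least $1-e^{-\ell}$, the values $F_e$ on the net differ from each other by at most

$$s=C\epsilon\sqrt{T(m\log(3/\theta)+\ell)/N}.$$

The minimizer $w$ is feasible for some direction in the net. On the set defining $F_{e_{k+1}}$, we have $\mathcal H_\mu-\mathcal H_{\mu'}\le\theta^2\mu_mT$. Therefore

$$\mathcal H_{\mu'}(w)\ge F_{e_{k+1}}-s\ge\mathcal H_\mu(w)-\theta^2\mu_mT-s ,$$

which is the claim. ∎

**Proof of Theorem 1(i).** Constants here may depend on $B$ and $\delta$. Put $\tau_k=(n/k)^{1/3}$, and note that

$$\epsilon\sqrt{k/N}=(k/N)^{2/3}\sqrt{\tau_k}.$$

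Apply Lemma 3 for all $k=1,2,4,\dots$ below $N/2$ and all integers $i\ge0$, with

$$m=\min(4k,N),\qquad T=2^i\tau_k,\qquad\ell=\ell_0+k+i .$$

The total failure probability is $O(e^{-\ell_0})$.

Given a minimizer, choose the least $i$ for which $T\ge T_k$. Then $T\le2T_k+\tau_k$. By (S1), for a small constant $\theta$,

$$T_{2k}-T_{4k}\le3B^2\theta^2T+C\tau_k\sqrt{2^i\big(\log(3/\theta)+\ell_0+i\big)}\le\frac{T_k}{14}+C\tau_k .$$

The left side vanishes when $2k\ge N$. Let $S$ be the maximum of $k^{1/3}T_k$ over dyadic $k$. Summing the last inequality over $k,2k,4k,\dots$ gives

$$T_{2k}\le5k^{-1/3}\big(S/14+Cn^{1/3}\big).$$

It remains to bound $T_1-T_2=w_2^2$. If $n\le1$, apply Lemma 3 with $k=0$, $m=2$, $T=9$, $\theta=n^{1/24}$ and $\ell=\ell_0$. This gives $w_2^2\le Cn^{1/12}$. For $n>1$ the same bound is trivial.

Consequently $S\le S/2+C(n^{1/3}+n^{1/12})$. The theorem follows from Lemma 2, the monotonicity of $T_k$, and the fact that $|w|\to1$ by (S4). ∎

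## S-IV. A lower bound through a hidden deformation

**Proof of Theorem 1(ii).** Put $m=\lceil\sqrt{kn}\rceil$ and $\theta=b\sqrt{m/N}$, where $b>0$ is a small constant fixed in Step 3. Since $k\ll m\ll n$, we have $\theta\to0$ and $\mu_m=o(\epsilon\theta)$.

Obtain $\mu'$ from $\mu$ by setting its first $m$ entries to zero. Let $f(O)=\min\mathcal H_{\mu'}$ and $\bar f=\mathbb Ef(O)$. For a contradiction, suppose that along a sequence of spectra, some minimizer has $W_k\ge\delta$ with probability bounded away from zero.

*Step 1: a near-minimizer that overlaps $v_1$.* Put $\rho_0=\sqrt\delta/4$. For a unit vector $e\in\mathbb R^k$, let $F_e$ be the minimum of $\mathcal H_{\mu'}$ subject to $w\cdot e\ge\rho_0$. These variables share a mean $\bar F$. Like $f$, they are $C\epsilon$-Lipschitz in the frame and invariant under $v_m\mapsto-v_m$.

Take a $1/2$-net of at most $5^k$ directions. Since $k=o(m)$, concentration gives w.h.p.

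$$f=\bar f+o(\epsilon\theta),\qquad F_e=\bar F+o(\epsilon\theta)\ \text{ throughout the net}.$$

A minimizer with $W_k\ge\delta$ is feasible for some direction in the net, and $|\mathcal H_\mu-\mathcal H_{\mu'}|\le9\mu_m$. Hence $\bar F\le\bar f+o(\epsilon\theta)$.

Now apply concentration to $F_{e_1}$. W.h.p. there is $y=Ow$ with

$$\langle y,v_1\rangle\ge\rho_0,\qquad\mathcal H_{\mu'}(w)\le\bar f+o(\epsilon\theta).\tag{S5}$$

Let $z$ attain (S3) for this $y$. By (S4), we have $Q(y)\to0$, $\|y\|\to1$ and $\|y-z\|\to0$. Also $\Psi(z)\le\tilde\Psi(y)\le3L$.

*Step 2: a deformation that lowers the minimum.* Write $v_1=g/\|g\|$ with $g$ a standard Gaussian vector. Choose a smooth, odd, compactly supported $\psi$ such that, for $G\sim\mathcal N(0,1)$,

$$\mathbb E[G\psi(G)]=0,\qquad\mathbb E[G^3\psi(G)]=-1 .$$

Put $g'=g+\theta\psi(g)$. Let $R$ be the rotation in the plane of $g$ and $g'$ that takes $v_1$ to $g'/\|g'\|$.

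Consider any sequence of outcomes on which the preceding estimates, Lemma 1, and the law of large numbers for $g$ hold. Pass to a subsequence with $\langle y,v_1\rangle\to\rho\ge\rho_0$. Lemma 1 gives $d(sv_1+ty)\to0$ for all fixed $s,t$. By Cramér–Wold, the joint empirical law of $(g,z)$ tends to that of a standard Gaussian pair $(G,Z)$ with correlation $\rho$.

The bound on $\|z\|_4$ gives uniform integrability. Since $\mathbb E[Z^3\mid G]=\rho^3G^3+3\rho(1-\rho^2)G$, we obtain

$$\langle z,\psi(g)\rangle\to0,\qquad\langle z^3,\psi(g)\rangle\to-\rho^3 .$$

We now expand the rotation. The vector $Rz-z$ lies in the span of $g$ and $\psi(g)$, where the 2-norm and the 4-norm are uniformly equivalent. So, in the 4-norm,

$$Rz=z+\theta\big(\langle z,g\rangle\psi(g)-\langle z,\psi(g)\rangle g\big)+o(\theta)=z+\theta\rho\,\psi(g)+o(\theta).$$

It follows that

$$\tilde\Psi(Ry)\le\Psi(Rz)+L\|y-z\|=\tilde\Psi(y)-\tfrac23\theta\rho^4+o(\theta).$$

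Together with (S5), this shows that w.h.p.

$$f(RO)\le\bar f-\tfrac12\rho_0^4\epsilon\theta .\tag{S6}$$

*Step 3: the deformation cannot be reliably detected.* The function $f$ depends only on the span $V$ of the first $m$ frame vectors and on the remaining frame vectors. For both $O$ and $RO$, the latter form a Haar frame of $V^\perp$ given $V$. So it suffices to compare the two laws of $V$.

For $O$, the space $V$ is distributed as the column space of an $N\times m$ standard Gaussian matrix $X$. Let $\varphi$ be the density of $G+\theta\psi(G)$ relative to the law of $G$. It is even and equals $1+O(\theta)$ uniformly.

For any unit $e\in\mathbb R^m$, tilt the law of $X$ by $\prod_i\varphi((Xe)_i)$. The column space is then spanned by a copy of $g'$ and $m-1$ independent Gaussian vectors. This is the law of $V$ for $RO$, whatever $e$ is. We may therefore tilt by the average over uniform $e$,

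$$\mathcal L(X)=\mathbb E_e\prod_i\varphi((Xe)_i).$$

The Hermite expansion of $\varphi-1$ begins in degree two. So for standard Gaussians with correlation $r$, we have $\mathbb E[\varphi(G)\varphi(G')]\le1+C\theta^2r^2$. The even moments of $\sqrt m\,e\cdot e'$ are bounded by those of $G$. Hence, for small $b$,

$$\mathbb E\mathcal L^2\le\mathbb E_{e,e'}\exp\big(Cb^2m(e\cdot e')^2\big)\le(1-2Cb^2)^{-1/2}\le2 .$$

By Cauchy–Schwarz and concentration, the probability of (S6) is at most

$$\Big(2\,\mathbb P\big[f(O)\le\bar f-\tfrac12\rho_0^4\epsilon\theta\big]\Big)^{1/2}\le2e^{-c\rho_0^8b^2m}\to0 .$$

This contradicts Step 2. Letting $B\to\infty$ removes the conditioning on the spectrum. ∎

**Proof of Corollary 2.** For (ii), let $n'=N\epsilon'^6$ and choose $k$ with $\max(1,n')\ll k\ll n$. By Theorem 1, $W_k$ tends to one for one minimizer and to zero for the other. So they are asymptotically orthogonal.

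In both parts, the two normalized vectors being compared have $Q\to0$ by (S4). As in Step 2, their joint empirical law is asymptotically Gaussian. Its correlation is $\pm1$ or $0$ by Theorem 1, which gives the statements about signs. ∎

## S-V. A Kac–Rice estimate at the spectral edge

In this section $a$ ranges over $[-3,-2+\epsilon]$, and $\eta=\omega/100$.

### A. Coordinates for a critical point

For $x\ne0$, put $q=\|x\|^2$, $u=x/\sqrt q$ and $M_p=\|u\|_p^p$. Define the following functions of $(a,x)$:

$$\alpha=a-qM_4,\qquad\Gamma=q^2M_6,\qquad\beta^2=\Gamma-(qM_4)^2,$$

$$\Delta=\alpha+2-\beta^2,\qquad\gamma=\Gamma+|\Delta|+\epsilon^2 .$$

The equation $\nabla E_a(x)=0$ reads

$$Ju=au-qu^3=\alpha u+\beta u_\perp,\tag{S7}$$

where $u_\perp$ is a unit vector orthogonal to $u$, determined by $x$.

Call $(a,x)$ *admissible* if $q\ge N^{-4}$ and

$$qM_4\le2\epsilon,\qquad\gamma\le C\epsilon,\qquad d(u)\le C\sqrt\gamma,\qquad q|M_4-3|\le C\gamma .\tag{S8}$$

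This condition does not involve $J$.

On $\mathcal S$ and the event of Lemma 1, every nonzero critical point satisfies (S8). Indeed, $Q(u)+qM_4=a-\lambda_1\le2\epsilon$ and $\beta^2\le5Q(u)$, which give the first two bounds. The third follows from $Q(u)=\alpha-\lambda_1\le\gamma$. The fourth follows from $|M_4-3|\le C\sqrt{M_6}\,d(u)$.

Critical points with $q<N^{-4}$ satisfy $\|(J-a)u\|\le N^{-3}$. On $\mathcal S$, therefore,

$$q<N^{-4},\ \ W_1\ge\tfrac12\quad\Longrightarrow\quad|a-\lambda_1|\le2N^{-3},\ \ 1-W_1\le N^{-4}.\tag{S9}$$

### B. A determinant bound with polynomial loss

**Lemma 4.** *Let $D$ be a deterministic real diagonal matrix. Suppose $t<\min_iD_i$ and $N^{-1}\sum_i(D_i-t)^{-2}\le1$. Then*

$$\mathbb E\det(D+J)^2\le CN^{3/2}e^{Nt^2}\prod_i(D_i-t)^2 .$$

*Proof.* We use the duality [13]

$$\mathbb E\det(D+J)^2=\mathbb E\prod_j\big[(D_j+\mathrm is_1)(D_j+\mathrm is_2)+Z\big],$$

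where $s_1,s_2\sim\mathcal N(0,1/N)$ and $2NZ\sim\chi^2_4$ are independent. To check the normalization, write the two determinants as Grassmann integrals. Averaging over $J$ produces the exponent

$$-\frac1{2N}\Big[(\bar\psi^1\psi^1)^2+(\bar\psi^2\psi^2)^2+2(\bar\psi^1\psi^2)(\bar\psi^2\psi^1)+2(\bar\psi^1\bar\psi^2)(\psi^1\psi^2)\Big].$$

Linearize the four terms using $s_1,s_2$ and two complex Gaussians $z_1,z_2$ of variance $1/N$. Integrating site by site gives the formula, with $Z=|z_1|^2+|z_2|^2$.

Shift both contours by $s_r\mapsto s_r+\mathrm it$. This multiplies the modulus of the Gaussian weight by $e^{Nt^2}$. The $j$th factor becomes

$$(D_j-t)^2\det\Big(I+\frac{\mathrm iA}{D_j-t}\Big),\qquad A=\begin{pmatrix}s_1&\sqrt Z\\\sqrt Z&s_2\end{pmatrix}.$$

This determinant has modulus at most $1+\frac12(D_j-t)^{-2}\operatorname{tr}A^2$. By the arithmetic–geometric mean inequality, the product of these moduli is at most $(1+\frac12\operatorname{tr}A^2)^N$. Since $N\operatorname{tr}A^2\sim\chi^2_6$, the expectation of the last expression is

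$$\frac12\int_0^\infty y^2e^{-y}(1+y/N)^N\,dy\le CN^{3/2}.\qquad∎$$

### C. Counting critical points with a prescribed property

Let $H=J+D$ be the Hessian, where $D_i=3x_i^2-a$, and put $\mathcal D=\det(H^2+xx^T)^{1/2}$. By (S7), the density of $\nabla E_a(x)$ at zero is

$$p(x)=2^{-1/2}(2\pi q)^{-N/2}e^{-N(\alpha^2/4+\beta^2/2)}.$$

Write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $\nabla E_a(x)=0$. For jointly measurable events $\mathcal B_x$, set

$$I(a)=\int_{\text{admissible}}p(x)\,\mathbb E_x[\mathcal D\,\mathbf 1_{\mathcal B_x}]\,dx .$$

The map $J\mapsto Jx$ is onto for $x\ne0$. So zero is almost surely a regular value of the gradient, both at fixed $a$ and as a function of $(a,x)$. The weighted Kac–Rice formulas [20, Ch. 6] give two facts:

- At fixed $a$, the expected number of admissible critical points at which $\mathcal B_x$ holds is at most $I(a)$, because $|\det H|\le\mathcal D$.
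- The expected length of the set of such pairs $(a,x)$ is $\int I(a)\,da$, because the derivative in $(x,a)$ is $(H,-x)$.

**Lemma 5.** *Put $K=N(\epsilon^6+\epsilon^2|\Delta|+\Delta^2)$. Then*

$$I(a)\le e^{-\sqrt N}+N^C\sup_x\,e^{CK}\,\mathbb P_x(\mathcal B_x)^{1/2},$$

*where the supremum is over admissible $x$ with $\Gamma\le C\epsilon^2$.*

*Proof.* By Cauchy–Schwarz, it suffices to bound $p(x)(\mathbb E_x\mathcal D^2)^{1/2}\,dx$.

*Removing the conditioning.* Work in an orthonormal basis whose first vector is parallel to $x$. The conditioning fixes the first row of $J$. Given the other entries, $\det H$ is a polynomial of degree at most two in that row. For such a polynomial $P$ of a standard Gaussian vector, the Hermite expansion gives $P(\zeta)^2\le N^C\,\mathbb EP^2$ whenever $|\zeta|\le N^2$.

Next, $\mathcal D^2=(\det H)^2+|\operatorname{adj}(H)x|^2$. With $S_i=xe_i^T+e_ix^T$,

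$$4(\operatorname{adj}(H)x)_i=\det(H+S_i)-\det(H-S_i).$$

Adding $\pm S_i$ changes only the first row and column. Hence $\mathbb E_x\mathcal D^2\le N^C\,\mathbb E\det(D+J)^2$.

*Changing variables.* Let $b$ be the least multiple of $1/N$ above $1-3q+C\epsilon^2$, with $C$ large. Since $q^2M_4\le4\epsilon^2$, Taylor expansion about the mean $3q$ gives

$$N^{-1}\sum_i(3x_i^2+b)^{-2}\le(3q+b)^{-2}+O(q^2M_4)\le1 .$$

So Lemma 4 applies with $t=-a-b$. For each of the $O(N)$ possible values of $b$, the map $x\mapsto h=x^3+bx$ is injective, with Jacobian $\prod_i(D_i-t)$.

Put $s=b+qM_4$ and $\rho=\|h\|^2/q$. Then $t=-\alpha-s$ and $\rho=s^2+\beta^2$. By (S8), both $s-1$ and $\rho-1$ are $O(\gamma)$. Substitution gives

$$p(x)(\mathbb E_x\mathcal D^2)^{1/2}\,dx\le N^Ce^{N\Sigma}\,(2\pi e\|h\|^2)^{-N/2}\,dh,$$

where

$$\Sigma=\tfrac14(\alpha+2s)^2-\tfrac12(\rho-1-\log\rho).$$

Now $\alpha+2s=\Delta+(\rho-1)-(s-1)^2$. The terms $\frac14(\rho-1)^2$ therefore cancel, leaving

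$$\Sigma\le C\gamma\,(|\Delta|+\gamma^2).\tag{S10}$$

*Integrating.* Write $h=\sigma g$ with $\|g\|=1$. By Stirling's formula, the measure $(2\pi e\sigma^2)^{-N/2}dh$ equals $O(\sqrt N)\,d\sigma/\sigma$ times the uniform law of $g$. On the admissible range of $\sigma$, its total mass is at most $N$.

Since $|x_i|^3\le\min(|h_i|,8|h_i|^3)$,

$$\sqrt\Gamma\le C\,\big\|\min(|g|,\epsilon|g|^3)\big\|,$$

with absolute values taken entrywise. The norm on the right is 3-Lipschitz in $g$ and has mean at most $\sqrt{15}\,\epsilon$. For large $C_1$, the directions with $\Gamma>C_1\epsilon^2$ thus have probability at most $2e^{-cC_1N\epsilon^2}$.

At every admissible point, (S10) gives $\Sigma\le C\epsilon^2$. So for large $C_1$ these directions contribute at most $e^{-N\epsilon^2}\le e^{-\sqrt N}$. At the remaining points, $\gamma\le C\epsilon^2+|\Delta|$, and (S10) gives $N\Sigma\le CK$. ∎

### D. The overlap of a conditioned critical point

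Fix an admissible $(a,x)$ with $\Gamma\le C\epsilon^2$, so that $\beta\le C\epsilon$. Under $\mathbb P_x$, the compression of $J$ to $u^\perp$ is orthogonally invariant. Let $\lambda_j'$ be its eigenvalues. The coordinates $\xi_j$ of $u_\perp$ in its eigenbasis form a uniform unit vector in $\mathbb R^{N-1}$.

For a large constant $C_2$, put

$$k=\lceil C_2(K+N^{2\eta})\rceil,\qquad r=(k/N)^{1/3},\qquad\pi_j=(2+\bar\lambda_j)^{-1}.$$

By (S8), $r\to0$. Except with probability $CNe^{-ck}$,

$$\Big|\sum_{j>k}\pi_j\xi_j^2-1\Big|\le Cr,\qquad\sum_{j\le k}\xi_j^2\ge\frac k{2N},\qquad\max_j\xi_j^2\le\frac kN .\tag{S11}$$

These follow from Bernstein's inequality after writing $\xi$ as a normalized Gaussian vector. For the first bound, note that $(2+\lambda)^{-1}$ has semicircle average one. Thus $N^{-1}\sum_{j>k}\pi_j=1+O(r)$, while $\sum_{j>k}\pi_j^2\le CN/r$ and $\pi_k\le C/r^2$.

We fix $C_2$ so large that Lemma 5 yields

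$$I(a)\le2e^{-N^{2\eta}}\quad\text{whenever }\mathcal B_x\text{ is incompatible with (S11) for all such }x.\tag{S12}$$

**Lemma 6.** *Suppose that $\mathcal S$ and (S11) hold and that $W_1(x)\ge1/2$.*

*(i) If $n\le1$, then $1-W_1(x)\le Cn^{1/3}N^{6\eta}$.*

*(ii) If $n\ge N^\omega$ and $a=-2+\epsilon$, then $1-W_1(x)\ge c_0$ for a universal $c_0\in(0,1/2)$.*

*Proof.* Put $\nu_j=\lambda_j'-\lambda_1$. By interlacing, $\nu_j=2+\bar\lambda_j+O(N^{\eta-2/3})$. Unit vectors in $u^\perp$ have squared overlap at most $1/2$ with $v_1$, so also $\nu_j\ge\mu_2/2$.

The eigenvector equation for $v_1$ and (S7) give

$$\alpha-\lambda_1=\beta^2\sum_j\frac{\xi_j^2}{\nu_j},\qquad W_1^{-1}-1=\beta^2\sum_j\frac{\xi_j^2}{\nu_j^2}\le1 .\tag{S13}$$

Use the second relation to estimate the first. The terms with $j\le k$ contribute at most $\nu_k\le Cr^2$. Replacing $1/\nu_j$ by $\pi_j$ for $j>k$ costs at most $CN^{\eta-2/3}\le Cr^2$. Therefore

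$$|\Delta|\le\beta^2\Big|\sum_{j>k}\pi_j\xi_j^2-1\Big|+Cr^2\le Cr^2,$$

where we used $r\ge\epsilon^2$. Inserting this into the definition of $k$ gives

$$r^3\le C\big(\epsilon^6+\epsilon^2r^2+r^4+N^{2\eta-1}\big).$$

Since $r\to0$, we conclude that $k\le C(n+N^{2\eta})$.

For (i), we have $\max_j\xi_j^2\le CN^{2\eta-1}$ and $\sum_j\nu_j^{-2}\le CN^{4/3+4\eta}$. The claim follows from (S13).

For (ii), we have $k\le Cn$ and $|\Delta|\le C\epsilon^4$. Hence $qM_4=\epsilon-\Delta-\beta^2=\epsilon+O(\epsilon^2)$. By (S8), $q\sim\epsilon/3$, $M_4\to3$ and $d(u)\to0$. The last fact implies $M_6\ge15-o(1)$, so $\beta^2\ge\epsilon^2/2$. Now (S11) and (S13) give

$$W_1^{-1}-1\ge\frac{\beta^2k}{2N\nu_k^2}\ge c\Big(\frac nk\Big)^{1/3}\ge c .\qquad∎$$

### E. Proof of Theorem 3

For (ii), take $\mathcal B_x=\mathcal S\cap\{W_1(x)>1-c_0\}$. By Lemma 6 and (S12), w.h.p. no admissible critical point has this property. The inadmissible ones are excluded by (S8) and (S9).

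For (i), put $\delta=N^{-\omega/4}$ and take

$$\mathcal B_x=\mathcal S\cap\{1-\delta\le W_1(x)\le1-\delta/2\}.$$

Since $n^{1/3}N^{6\eta}=o(\delta)$, Lemma 6 and (S12) apply at every gain. The set of admissible critical pairs $(a,x)$ satisfying $\mathcal B_x$ thus has expected length $O(e^{-N^{2\eta}})$.

Nonzero critical points can approach $x=0$ only at the pairs $(\lambda_j,0)$, and their direction then tends to $\pm v_j$. So $W_1$ extends continuously to the primary branch. It equals one at $(\lambda_1,0)$ and zero at any other $(\lambda_j,0)$.

Suppose $W_1<1-\delta$ somewhere on the branch. By connectedness, it takes every value in $[1-\delta,1-\delta/2]$. By (S8) and (S9), w.h.p. all the corresponding points are admissible. Since $W_1$ is $N^C$-Lipschitz on $\{q\ge N^{-4}\}$, they form a set of length at least $N^{-C}\delta/2$. By Markov's inequality, this has vanishing probability.

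Finally, $\lambda_1$ is a simple eigenvalue. By Rabinowitz's theorem [21], the continuum of solutions bifurcating from $(\lambda_1,0)$ is unbounded or contains another $(\lambda_j,0)$. If the primary branch did not reach gain $-2+\epsilon$, it would be this entire continuum. But it is bounded, because $0\le q\le a-\lambda_1$, and it contains no point with $W_1=0$. So it reaches gain $-2+\epsilon$. ∎
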